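\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}

\title{Variational and Spectral Log-Density-Ratio Estimation\\ beyond the Gaussian Location Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two ridge-regularized estimators of a log-density ratio, the variational estimator and the spectral estimator. Bach~\cite{B} found their high-dimensional limits for two Gaussian distributions with identity covariance. We obtain deterministic equivalents for any two distributions that are Lipschitz images of Gaussian vectors, with means at bounded distance. The covariance matrices may be different, singular and non-commuting, and the features may be nonlinear.

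The results hold at finite sample size. If $N$ is the smaller of the two sample sizes and the dimension is at most proportional to $N$, then linear and quadratic statistics of the fitted coefficients, and all population criteria, are within $O(N^{-1/2})$ of their equivalents in every moment. For the coefficients this rate is optimal. We also prove the conjecture of~\cite{B} on the nuclear penalty with a continuum of tasks.
\end{abstract}

\section{Introduction}

Many procedures that compare two distributions $p$ and $q$ require an estimate of $\log(dp/dq)$ from samples~\cite{SSK}. The variational estimator maximizes an empirical lower bound on the Kullback--Leibler (KL) divergence~\cite{NWJ}. The spectral estimator integrates the solutions of a family of least-squares problems~\cite{B0}. When the dimension $m$ is comparable to the sample sizes $n_p$ and $n_q$, neither is consistent, and choosing between them calls for exact risk formulas.

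Theorems~1 and~2 of Bach~\cite{B} give such formulas for $q=\mathcal N(0,I)$ and $p=\mathcal N(\Delta,I)$, as limits with no rate. Their proofs rely on the convex Gaussian min-max theorem (CGMT), on rotational invariance, and on the independence of Gaussian sample means and covariances. Nonlinear features and covariance shift are proposed there as open directions. Our goal is to cover both at once, with a sharp error bound.

\paragraph{Contributions.}
Our main results, in Section~\ref{sec:hd}, strengthen both theorems of~\cite{B} in three ways.
\begin{itemize}
\item The distributions are Lipschitz images of Gaussian vectors. We assume neither independent coordinates nor approximately Gaussian projections.
\item The covariances $\Sigma_p$ and $\Sigma_q$ are arbitrary matrices of bounded norm.
\item The error is $O(\min(n_p,n_q)^{-1/2})$ in every moment, with no logarithmic factor and no condition on $n_p/n_q$.
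\end{itemize}
The criteria are evaluated through a conditional central limit theorem proved in Section~\ref{sec:setup}. Section~\ref{sec:comp} recovers the formulas of~\cite{B} and shows that the rate is optimal. Appendix~\ref{app:nuc} proves the conjecture stated after Theorem~3 of~\cite{B}.

\subsection{Related work}

\paragraph{Non-Gaussian empirical risk minimization.}
We follow the leave-one-out approach of El Karoui~\cite{EK}. Universality theorems~\cite{HL,MS} reduce non-Gaussian features to Gaussian ones when the relevant projections are nearly Gaussian. When they are not, a test score behaves as a non-Gaussian projection plus independent Gaussian noise. Mai and Liao~\cite{ML} found this for linear factor mixtures and losses with bounded second and third derivatives. Yaakoubi et al.~\cite{Y} derived it for concentrated data and losses with Lipschitz derivative, from a heuristic extension of the CGMT and a Gaussianity assumption on the minimizer. Later work gives a central limit theorem for M-estimators~\cite{L} and an asymptotic surrogate for general convex penalties~\cite{Z}; we do not use these two papers and have not compared hypotheses with them in detail. The equations of Theorem~\ref{thm:var} have the form predicted by this line of work, and we claim no priority for that form. We contribute a proof with the optimal rate for the two-sample log-sum-exp objective, which is not a sum over observations and has unbounded weights.

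\paragraph{Random matrix theory.}
For a single mixture weight, Eq.~\eqref{eq:specfp} is the known equation for the resolvent of a mixture of sample covariances~\cite{BC}, also available for concentrated vectors~\cite{S}. Related formulas describe regularized discriminant analysis~\cite{Elk}. The spectral criteria require in addition the dependent sample means, the correlations between all mixture weights, and an exponential moment of the resulting process.

\paragraph{Other tools.}
Proposition~\ref{prop:clt} belongs to the theory of random projections and inner products~\cite{DF,JLV}, and uses the Stein kernel of a function of a Gaussian vector~\cite{C}. Treating the limiting equations as a monotone problem in a Hilbert space is in the spirit of~\cite{BK}.

\section{Problem setup}\label{sec:setup}

\subsection{Model and samples}

We observe independent $x_1,\dots,x_{n_p}\sim p$ and $y_1,\dots,y_{n_q}\sim q$ in $\R^m$. Let
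\[
N=\min(n_p,n_q),\qquad \epsilon=N^{-1/2}.
\]
Both estimators are equivariant under translations, so we take $q$ centered and write $\Delta$ for the mean of $p$.

\begin{assumption}[Lipschitz model]\label{ass}
For $a\in\{p,q\}$, the distribution $a$ is the law of $\Phi_a(g)$, where $g$ is a standard Gaussian vector of any finite dimension and $\Phi_a$ is $K$-Lipschitz. Moreover $\|\Delta\|\le K$ and $m\le KN$.
\end{assumption}

This includes Gaussian laws with bounded covariances, strongly log-concave laws~\cite{Caf}, and their images under Lipschitz feature maps. For example, we may pass the two Gaussians of~\cite{B} through a neural network of fixed depth, with Lipschitz activations and weight matrices of bounded operator norm.

We denote by $\Sigma_a$ the covariances, by $\hat\mu_a$ the sample means, and by $\hat C_a$ the centered sample covariances with normalization $1/n_a$. Set $\hat\Delta=\hat\mu_p-\hat\mu_q$.

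\paragraph{Notation.}
For a random scalar or vector $X$, we write $X=O(t)$ if for every $k\ge1$
\[
(\E\|X\|^k)^{1/k}\le C_k\,t\qquad\text{whenever }N\ge N_k,
\]
where $C_k,N_k$ depend only on $k$, $K$ and the ridge parameter. Such bounds can be multiplied (H\"older), summed (Minkowski), and passed through conditional expectations (Jensen). The letters $u$ and $M$ always denote a deterministic vector and matrix with $\|u\|\le1$ and operator norm $\|M\|\le1$. Bounds are uniform in $u$, $M$, all indices and all mixture weights. We often use $\sqrt m/n_a=O(\epsilon)$ and $m\epsilon=O(\sqrt m)$.

\subsection{Estimators}

For $\tau>0$, the variational estimator is $\hat v_{\rm var}(x)=\hat\theta^\top x+\hat c$, where
\[
\hat\theta=\arg\max_\theta\ \theta^\top\hat\mu_p-\log\Big(\frac1{n_q}\sum_i e^{\theta^\top y_i}\Big)-\frac\tau2\|\theta\|^2,
\qquad
\hat c=-\log\Big(\frac1{n_q}\sum_i e^{\hat\theta^\top y_i}\Big).
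\]
For $\zeta>0$ and $\rho\in[0,1]$, let $\hat\mu(\rho)=\rho\hat\mu_p+(1-\rho)\hat\mu_q$, $\hat C(\rho)=\rho\hat C_p+(1-\rho)\hat C_q$, and
\[
\hat\beta(\rho)=\big(\hat C(\rho)+\rho(1-\rho)\hat\Delta\hat\Delta^\top+\zeta I\big)^{-1}\hat\Delta,
\qquad
\hat u(\rho,x)=\hat\beta(\rho)^\top(x-\hat\mu(\rho)).
\]
With $d\nu=2(1-\rho)d\rho$, the spectral potentials are
\[
\hat v_{\rm spec}=\int\Big(\hat u-\frac\rho2\hat u^2\Big)d\nu,
\qquad
\hat w_{\rm spec}=\int\Big(-\hat u-\frac{1-\rho}2\hat u^2\Big)d\nu .
\]

\subsection{Evaluation criteria}

We keep the three criteria of~\cite{B}. With $Z_q(v)=\E_q[e^v]$,
\[
\J(v)=\E_p[v]-\log Z_q(v),\qquad
\K(v)=\E_p[v]+1-Z_q(v),\qquad
\mathcal L(v,w)=\E_p[v]+\E_q[w].
\]
The expectations are over a test point only, so the criteria of a fitted potential are random. The risks are their gaps to the KL divergence.

\subsection{Population scoring}

We first collect standard consequences of Assumption~\ref{ass}.

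\begin{lemma}\label{lem}
Let $z$ be a centered draw from $p$ or $q$, with covariance $\Sigma$. Let $\mathsf Z$ be the matrix whose rows are $n\ge N-1$ independent copies of $z$, and $\bar z$ their mean.
\begin{enumerate}
\item[(a)] $\E e^{v^\top z}\le e^{K^2\|v\|^2/2}$ for all $v$, and $\|\Sigma\|\le K^2$. Also $\|\mathsf Z\|=O(\sqrt n)$ and $e^{\|\bar z\|^2}=O(1)$.
\item[(b)] For locally Lipschitz $F$, $\|F(g)-\E F(g)\|_{L^k}\le C_k\|\nabla F(g)\|_{L^k}$. For every deterministic matrix $B$, $Bz=O(\|B\|_F)$ and $z^\top Bz=\tr(B\Sigma)+O(\|B\|_F)$.
\item[(c)] There is a matrix $T=T(g)$ with $\|T\|\le K^2$ and $\E T=\Sigma$ such that $\E[zF(z)]=\E[T\nabla F(z)]$ whenever $F$ is $C^1$ and $F(z),\nabla F(z)$ are square integrable.
\item[(d)] Let $F$ be a function of the data. Suppose that, for each observation of sample $a$, $F$ is within $O(1/n_a)$ of a variable that does not depend on this observation. Then $F$ is within $O(n_a^{-1/2})$ of its conditional expectation given the other sample. If this holds for both samples, $F=\E F+O(\epsilon)$.
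\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) is Gaussian concentration, and the bound on $\|\mathsf Z\|$ follows by the usual net argument~\cite{V}. For an independent standard Gaussian $g'\in\R^m$, we have $\E e^{k\|\bar z\|^2}=\E e^{\sqrt{2k}\,\bar z^\top g'}\le(1-2kK^2/n)^{-m/2}$.

The first bound in (b) is Pisier's inequality~\cite{P}. The second follows from (a) applied to the rows of $B$, and the third from the first two.

For (c), let $D\Phi$ be the Jacobian of $\Phi_a$, and $g_t=tg+\sqrt{1-t^2}g'$ with $g'$ an independent copy of $g$. The identity $\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\E[\nabla f_1(g_t)^\top\nabla f_2(g)]dt$ gives the claim with $T=\int_0^1\E[D\Phi(g_t)\mid g]\,dt\,D\Phi(g)^\top$.

In (d), the Doob martingale that reveals sample $a$ has $n_a$ increments, each $O(1/n_a)$. Apply Burkholder's inequality.
\end{proof}

Without Gaussianity, $Z_q(v)$ has no closed form. The next result takes its place. It shows that the fluctuation of a coefficient vector acts on a test point as independent Gaussian noise, conditionally on the training data.

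\begin{proposition}[Conditional central limit theorem]\label{prop:clt}
Let $z$ be as in Lemma~\ref{lem}. For $i=1,\dots,J$, let $\theta_i=\bar\theta_i+\delta_i$, where $\bar\theta_i=O(1)$ is deterministic and the family $(\delta_i)$ is independent of $g$. Assume
\begin{equation}\label{eq:hyp}
\delta_i=O(1),\qquad u^\top\delta_i=O(\epsilon),\qquad
\delta_i^\top M\delta_j=\E[\delta_i^\top M\delta_j]+O(\epsilon).
\end{equation}
Let $W\sim\mathcal N(0,\Gamma)$ be independent of everything else, with $\Gamma_{ij}=\E[\delta_i^\top\Sigma\delta_j]+O(\epsilon)$, and put
\[
X_t=\big((\bar\theta_i+\sqrt t\,\delta_i)^\top z+\sqrt{1-t}\,W_i\big)_{i\le J}.
\]
Let $f\in C^3(\R^J)$ and its derivatives grow at most exponentially. Suppose that $\partial_{ij}f(X_t)=O(w_{ij})$ and $\partial_{ijl}f(X_t)=O(w_{ijl})$ uniformly in $t\in[0,1]$, for deterministic weights with bounded total sum. Then, uniformly in $J$,
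\[
\E\big[f\big((\theta_i^\top z)_i\big)\,\big|\,\delta\big]=\E f\big((\bar\theta_i^\top z+W_i)_i\big)+O(\epsilon).
\]
\end{proposition}

\begin{proof}
Write $\E'$ for expectation given $\delta$. Lemma~\ref{lem}(c) and Gaussian integration by parts in $W$ give
\[
\frac d{dt}\E'f(X_t)=\frac12\sum_{i,j}\E'\Big[\partial_{ij}f(X_t)\big(t^{-1/2}\delta_i^\top T\bar\theta_j+\delta_i^\top T\delta_j-\Gamma_{ij}\big)\Big].
\]
Fix $i,j$ and let $B=\E[\delta_j\delta_i^\top]$. Since $T$ is bounded and independent of $\delta$, Eq.~\eqref{eq:hyp} yields $\delta_i^\top T\bar\theta_j=O(\epsilon)$ and $\delta_i^\top T\delta_j=\tr(TB)+O(\epsilon)$.

We remove $\tr(TB)$ by a second integration by parts. For $\psi=\partial_{ij}f(X_t)$, Lemma~\ref{lem}(c) applied to the coordinates of $\psi B^\top z$ gives
\[
\E'[\psi\tr(TB)]=\E'[\psi\,z^\top Bz]-\sum_l\E'\big[\partial_{ijl}f(X_t)\,z^\top BT(\bar\theta_l+\sqrt t\,\delta_l)\big].
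\]
If $\tilde\delta$ is an independent copy of $\delta$, then $\|B\|_F^2=\E[(\delta_i^\top\tilde\delta_i)(\delta_j^\top\tilde\delta_j)]=O(\epsilon^2)$. Lemma~\ref{lem}(b) therefore gives $B^\top z=O(\epsilon)$ and $z^\top Bz=\Gamma_{ij}+O(\epsilon)$. The derivative is thus $O(\epsilon t^{-1/2})$, and we integrate over $t\in(0,1)$.
\end{proof}

By Lemma~\ref{lem}(a), the condition on $f$ holds if $J\le2$, the derivatives of $f$ are bounded by $Ce^{C\|x\|}$, and $e^{\|\delta_i\|^2}=O(1)$.

\section{High-dimensional equivalents at finite sample size}\label{sec:hd}

\subsection{Variational deterministic equivalent}

For $\kappa\ge0$, let $\A_\kappa(h)$ be the positive solution $A$ of $\log A+\kappa A=h$. Let $y\sim q$ and $H\sim\mathcal N(0,1)$ be independent. To a point $(\bar\theta,c,\omega,r)\in\R^m\times\R\times\R_+^2$ we associate
\begin{equation}\label{eq:defs}
\begin{gathered}
Q=(\tau I+\omega\Sigma_q)^{-1},\qquad
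\kappa=\frac{\tr(\Sigma_qQ)}{n_q},\qquad
V=Q\Big(\frac{\Sigma_p}{n_p}+r^2\frac{\Sigma_q}{n_q}\Big)Q,\\
\sigma=\tr(\Sigma_qV)^{1/2},\qquad
A=\A_\kappa(c+\bar\theta^\top y+\sigma H).
\end{gathered}
\end{equation}

\begin{theorem}[Variational equivalent]\label{thm:var}
Under Assumption~\ref{ass}, for $\tau>0$, the system
\begin{equation}\label{eq:sys}
\E[A]=1,\qquad \tau\bar\theta+\E[Ay]=\Delta,\qquad
\E\Big[\frac A{1+\kappa A}\Big]=\omega,\qquad \E[A^2]=r^2
\end{equation}
has a unique solution, and
\[
u^\top\hat\theta=u^\top\bar\theta+O(\epsilon),\qquad
\hat\theta^\top M\hat\theta=\bar\theta^\top M\bar\theta+\tr(MV)+O(\epsilon),\qquad
\hat c=c+O(\epsilon).
\]
With $\Lambda=\log\E_q[e^{\bar\theta^\top y}]+\sigma^2/2$, the criteria satisfy
\[
\J(\hat v_{\rm var})=\bar\theta^\top\Delta-\Lambda+O(\epsilon),\qquad
\K(\hat v_{\rm var})=\bar\theta^\top\Delta+c+1-e^{c+\Lambda}+O(\epsilon).
\]
\end{theorem}

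\paragraph{Proof sketch.}
The complete proof is in Appendix~\ref{app:var}. Each weight $e^{\hat v_{\rm var}(y_i)}$ is at most its leave-one-out prediction, and so has bounded moments (Step~1). This allows a leave-one-out expansion with remainder $O(1/n_q)$, and a similar one for the resolvent (Steps~2 and~3). We never bound the weights by their maximum, which would spoil the rate. The expansions give concentration (Step~4). Proposition~\ref{prop:clt} then shows that the moments of the estimator solve Eq.~\eqref{eq:sys} up to $O(\epsilon)$ (Step~5). Finally, the system has a solution (Step~6), and a monotonicity inequality shows that it is stable with dimension-free constants (Step~7).

\subsection{Spectral deterministic equivalent}

Let $\rho_p=\rho$ and $\rho_q=1-\rho$. Consider the equations in $(\omega_p,\omega_q)\in[0,1]^2$
\begin{equation}\label{eq:specfp}
\omega_a=\frac{\rho_a}{1+\rho_a\kappa_a},\qquad\text{where}\quad
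\kappa_a=\frac{\tr(\Sigma_aQ)}{n_a},\quad
Q=(\zeta I+\omega_p\Sigma_p+\omega_q\Sigma_q)^{-1}.
\end{equation}
Primes denote the same quantities at a second weight $\rho'$. Let $t_a=t_a(\rho,\rho')$ solve the $2\times2$ linear system
\begin{equation}\label{eq:t}
t_a=\Delta^\top Q'\Sigma_aQ\Delta+\tr\big(\Sigma_aV(\rho,\rho')\big),\qquad
V(\rho,\rho')=\sum_{b\in\{p,q\}}\frac{1+\omega_b\omega_b't_b}{n_b}\,Q\Sigma_bQ'.
\end{equation}
Finally, set $D(\rho)=1+\rho(1-\rho)(\Delta^\top Q\Delta+\kappa_p+\kappa_q)$ and
\[
\bar\beta(\rho)=\frac{Q\Delta}{D(\rho)},\qquad
\bar m(\rho)=\frac{\rho(\Delta^\top Q\Delta+\kappa_p)-(1-\rho)\kappa_q}{D(\rho)}.
\]

\begin{theorem}[Spectral equivalent]\label{thm:spec}
Under Assumption~\ref{ass}, for $\zeta>0$, Eqs.~\eqref{eq:specfp} and~\eqref{eq:t} have unique solutions. They are continuous in $\rho,\rho'$ and bounded in terms of $K,\zeta$. Moreover,
\begin{gather*}
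u^\top\hat\beta(\rho)=u^\top\bar\beta(\rho)+O(\epsilon),\qquad
\hat\mu(\rho)^\top\hat\beta(\rho)=\bar m(\rho)+O(\epsilon),\\
\hat\beta(\rho')^\top M\hat\beta(\rho)=\bar\beta(\rho')^\top M\bar\beta(\rho)+\frac{\tr(MV(\rho,\rho'))}{D(\rho)D(\rho')}+O(\epsilon).
\end{gather*}
\end{theorem}

\begin{proof}
\emph{Step 1: the deterministic equations.}
For any $\omega\in[0,1]^2$, define $Q$ and $\kappa_a$ as in Eq.~\eqref{eq:specfp}, and let $P_{ab}=\omega_a\omega_b\tr(\Sigma_aQ\Sigma_bQ)/n_b\ge0$. Since $\sum_a\omega_a\Sigma_a\preceq Q^{-1}$, we have $\sum_aP_{ab}\le\omega_b\kappa_b$.

Take two points $\omega,\omega'$ with $\omega_b\kappa_b\le\vartheta$ and $\omega_b'\kappa_b'\le\vartheta$ for some $\vartheta<1$. We claim that
\begin{equation}\label{eq:lin}
x_a=f_a+\lambda\sum_b\frac{\omega_b\omega_b'}{n_*}\tr(\Sigma_aQ\Sigma_bQ')\,x_b
\qquad\Longrightarrow\qquad \|x\|\le C\|f\|,
\end{equation}
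for complex $|\lambda|\le1$ and either choice $n_*=n_b$ or $n_*=n_a$, with $C=C(K,\zeta,\vartheta)$. Indeed,
\begin{equation}\label{eq:gram}
\tr(\Sigma_aQ\Sigma_bQ')=\big\langle\Sigma_a^{1/2}Q\Sigma_b^{1/2},\Sigma_a^{1/2}Q'\Sigma_b^{1/2}\big\rangle_F .
\end{equation}
By Cauchy--Schwarz, $\tilde x_a=(\omega_a\omega_a')^{1/2}|x_a|$ satisfies $\tilde x\le|f|+S\tilde x$ entrywise if $n_*=n_b$, and $\tilde x\le|f|+S^\top\tilde x$ if $n_*=n_a$. Here $S_{ab}=(P_{ab}P'_{ab})^{1/2}$ has column sums at most $\vartheta$. This bounds $\tilde x$ in the $\ell_1$ or the $\ell_\infty$ norm, and the equation then bounds $x$.

Brouwer's theorem gives a solution of Eq.~\eqref{eq:specfp}. Since $\kappa_b\le K^3/\zeta$, every solution has $\omega_b\kappa_b\le K^3/(\zeta+K^3)<1$. Now suppose that $\kappa^0\in[0,K^3/\zeta]^2$ satisfies
\begin{equation}\label{eq:approx}
\kappa_a^0=\frac{\tr(\Sigma_aQ_0)}{n_a}-f_a,\qquad
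Q_0=\Big(\zeta I+\sum_a\omega_a^0\Sigma_a\Big)^{-1},\qquad
\omega_a^0=\frac{\rho_a}{1+\rho_a\kappa_a^0},
\end{equation}
with $\|f\|$ small enough in terms of $K,\zeta$. We have $\omega_b^0-\omega_b=\omega_b\omega_b^0(\kappa_b-\kappa_b^0)$. By the resolvent identity, $x=\kappa-\kappa^0$ solves Eq.~\eqref{eq:lin} with $\omega'=\omega^0$, $\lambda=1$ and $n_*=n_a$. Hence $\|\kappa-\kappa^0\|\le C\|f\|$. The case $f=0$ gives uniqueness, and continuity in $\rho$ follows by compactness. Eq.~\eqref{eq:t} is of the form~\eqref{eq:lin} with $n_*=n_b$, so its solution is unique, bounded, continuous and stable.

\emph{Step 2: removing one observation.}
Let $G=(\hat C(\rho)+\zeta I)^{-1}$ and $\gamma=G\hat\Delta$. Write $z_{a,i}$ for the observations minus their population mean, and $\bar z_a$ for their average. With $\iota_p=1$ and $\iota_q=-1$,
\begin{equation}\label{eq:normal}
\zeta\gamma=\Delta+\sum_a\frac1{n_a}\sum_i h_{a,i}z_{a,i},\qquad
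h_{a,i}=\iota_a-\rho_a(z_{a,i}-\bar z_a)^\top\gamma .
\end{equation}
Fix $a$, and put $n=n_a$, $z=z_{a,1}$, $h=h_{a,1}$. Let $\bar z^-$ be the mean of the other $n-1$ vectors and $w=z-\bar z^-$. Then $\bar z_a=\bar z^-+w/n$ and
\[
G^{-1}=(G^-)^{-1}+\rho_a\frac{n-1}{n^2}ww^\top,\qquad
\hat\Delta=\hat\Delta^-+\frac{\iota_a}nw,
\]
where $0\prec G^-\preceq\zeta^{-1}I$ and $\hat\Delta^-$ do not depend on $z$. For $\gamma^-=G^-\hat\Delta^-=O(1)$, this gives
\begin{equation}\label{eq:specloo}
\gamma=\gamma^-+\frac hnG^-w,\qquad
h=\frac{\iota_a-\rho_a\frac{n-1}nw^\top\gamma^-}{1+\rho_a\frac{n-1}{n^2}w^\top G^-w}=O(1).
\end{equation}
The vectors $\gamma-\gamma^-$ and $\bar z_a-\bar z^-$ have norm $O(\sqrt m/n)$. Their inner products with any $O(1)$ vector independent of $z$ are $O(1/n)$. Also $\tr(M(G-G^-))=O(m/n)$. By Lemma~\ref{lem}(d), each of
\[
u^\top\gamma,\qquad \gamma'^\top M\gamma,\qquad \bar z_b^\top\gamma,\qquad \tr(MG)/m
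\]
is within $O(\epsilon)$ of its mean. It remains to compute the means.

\emph{Step 3: traces.}
Let $\kappa_a^0=\E\tr(\Sigma_aG)/n_a$, with $\omega^0$ and $Q_0$ as in Eq.~\eqref{eq:approx}. Lemma~\ref{lem}(b) and Step~2 give $w^\top MG^-w=\E\tr(MG\Sigma_a)+O(\sqrt m)$. By exchangeability and the Sherman--Morrison formula,
\[
\rho_a\E\tr(MG\hat C_a)=\rho_a\Big(\frac{n-1}n\Big)^2\E[w^\top MGw]=\omega_a^0\,\E\tr(MG\Sigma_a)+O(\sqrt m).
\]
Since $I=\zeta G+\sum_a\rho_aG\hat C_a$, we get $\tr M=\E\tr(MGQ_0^{-1})+O(\sqrt m)$. Replacing $M$ by $Q_0M$ gives $\E\tr(MG)=\tr(MQ_0)+O(\sqrt m)$. Thus Eq.~\eqref{eq:approx} holds with $f=O(\epsilon)$, and Step~1 yields
\[
\tr(MG)=\tr(MQ)+O(\sqrt m).
\]

\emph{Step 4: first and second moments.}
The $h_{a,i}$ average to $\iota_a$, so $\E h=\iota_a$. By Eq.~\eqref{eq:specloo},
\[
\E[\bar z_a^\top\gamma]=\E[z^\top\gamma]=\E[h\,z^\top G^-w]/n=\iota_a\kappa_a+O(\epsilon).
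\]
Hence $w^\top\gamma^-=z^\top\gamma^--\iota_a\kappa_a+O(\epsilon)$, and the formula for $h$ becomes
\[
h=\iota_a-\omega_az^\top\gamma^-+O(\epsilon).
\]
Test Eq.~\eqref{eq:normal} against $u$ and take expectations. This gives $\zeta\E\gamma=\Delta-\sum_a\omega_a\Sigma_a\E\gamma+O(\epsilon)$, that is, $\E\gamma=Q\Delta+O(\epsilon)$.

Next multiply Eq.~\eqref{eq:normal} by $\gamma'^\top M$. With $t_a^0=\E[\gamma'^\top\Sigma_a\gamma]$, we have
\[
\gamma'^\top Mz=(\gamma'^-)^\top Mz+h'\,\frac{\tr(Q'M\Sigma_a)}{n_a}+O(\epsilon),\qquad
\E[hh']=1+\omega_a\omega_a't_a^0+O(\epsilon),
\]
and $\E[h(\gamma'^-)^\top Mz]=-\omega_a\E[\gamma'^\top M\Sigma_a\gamma]+O(\epsilon)$. Therefore
\[
\E[\gamma'^\top MQ^{-1}\gamma]=\Delta^\top Q'M\Delta+\sum_a\frac{1+\omega_a\omega_a't_a^0}{n_a}\tr(Q'M\Sigma_a)+O(\epsilon).
\]
Replace $M$ by $MQ$. The choices $M=\Sigma_p,\Sigma_q$ show that $t^0$ solves Eq.~\eqref{eq:t} up to $O(\epsilon)$, so $t^0=t+O(\epsilon)$. For general $M$ we obtain
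\[
\gamma'^\top M\gamma=\Delta^\top Q'MQ\Delta+\tr(MV(\rho,\rho'))+O(\epsilon).
\]
To conclude, use $\hat\beta=\gamma/(1+\rho(1-\rho)\hat\Delta^\top\gamma)$, whose denominator is at least one, together with $\hat\Delta=\Delta+\bar z_p-\bar z_q$ and $\hat\mu(\rho)=\rho\Delta+\rho\bar z_p+(1-\rho)\bar z_q$.
\end{proof}

\subsection{Integral formulas for the spectral criteria}

The kernel
\[
k(\rho,\rho')=\frac{\tr(\Sigma_qV(\rho,\rho'))}{D(\rho)D(\rho')}
\]
is continuous and positive semidefinite. Indeed, Eq.~\eqref{eq:lin} holds for all $|\lambda|\le1$, so Eq.~\eqref{eq:t} is solved by its Neumann series. By Eq.~\eqref{eq:gram}, each term of the resulting series for $k$ is a sum of products of positive semidefinite kernels.

Let $W$ be a measurable centered Gaussian process with covariance $k$, independent of $y\sim q$. Set $\ell(\rho)=\bar\beta(\rho)^\top\Delta-\bar m(\rho)$, $s_a(\rho)=t_a(\rho,\rho)/D(\rho)^2$, $U(\rho)=\bar\beta(\rho)^\top y-\bar m(\rho)+W(\rho)$, and
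\[
\mathcal P=\int\Big(\ell-\frac\rho2(\ell^2+s_p)\Big)d\nu,\qquad
Z=\E\exp\Big(\int\Big(U-\frac\rho2U^2\Big)d\nu\Big).
\]

\begin{proposition}[Spectral criteria]\label{prop:crit}
Under Assumption~\ref{ass}, for $\zeta>0$,
\begin{gather*}
\J(\hat v_{\rm spec})=\mathcal P-\log Z+O(\epsilon),\qquad
\K(\hat v_{\rm spec})=\mathcal P+1-Z+O(\epsilon),\\
\mathcal L(\hat v_{\rm spec},\hat w_{\rm spec})=\mathcal P+\int\Big(\bar m-\frac{1-\rho}2(\bar m^2+s_q)\Big)d\nu+O(\epsilon).
\end{gather*}
\end{proposition}

\begin{proof}
The terms $\E_p[\hat v_{\rm spec}]$ and $\E_q[\hat w_{\rm spec}]$ are integrals of polynomials in the quantities of Theorem~\ref{thm:spec}, so only $Z_q(\hat v_{\rm spec})$ needs an argument.

Since $\|\hat\beta(\rho)\|\le\|\hat\Delta\|/\zeta$, Lemma~\ref{lem}(a) shows that $e^{\|\hat\beta(\rho)\|^2}$, $e^{|\hat\beta(\rho)^\top\hat\mu(\rho)|}$ and $e^{|\hat\beta(\rho)^\top y|}$ are $O(1)$. Let $\nu_J=\sum_iw_i\delta_{\rho_i}$ be the discretization of $\nu$ on $J$ equal intervals, and put
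\[
f(x)=\exp\Big(\sum_iw_i\Big[x_i-\bar m(\rho_i)-\frac{\rho_i}2(x_i-\bar m(\rho_i))^2\Big]\Big)\le\sum_iw_ie^{x_i-\bar m(\rho_i)}.
\]
By the inequality $|e^x-e^{x'}|\le(e^x+e^{x'})|x-x'|$, replacing $\hat\beta^\top\hat\mu$ by $\bar m$ changes the discretized normalizer by $O(\epsilon)$.

We apply Proposition~\ref{prop:clt} with $\theta_i=\hat\beta(\rho_i)$, $\bar\theta_i=\bar\beta(\rho_i)$ and $\Gamma_{ij}=k(\rho_i,\rho_j)$. Eq.~\eqref{eq:hyp} follows from Theorem~\ref{thm:spec}. The weights $w_{ij}=w_iw_j+w_i1_{i=j}$ sum to $2$, and the analogous third-order weights sum to $4$. Hence the discretized versions of $Z_q(\hat v_{\rm spec})$ and $Z$ differ by $O(\epsilon)$, uniformly in $J$. For fixed data, both exponents converge in $L^1$ as $J\to\infty$, and their exponentials are bounded in $L^2$. Fatou's lemma then gives $Z_q(\hat v_{\rm spec})=Z+O(\epsilon)$.

By Jensen's inequality and Lemma~\ref{lem}(a), $Z$ is bounded away from zero and $\log Z_q(\hat v_{\rm spec})=O(1)$. By Markov's inequality, the indicator of $\{Z_q(\hat v_{\rm spec})<Z/2\}$ is $O(\epsilon)$. The logarithms therefore also differ by $O(\epsilon)$.
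\end{proof}

\section{Comparisons}\label{sec:comp}

\paragraph{Dependence on the distributions.}
The equivalents of the spectral coefficients and of $\mathcal L$ depend only on $\Delta$, $\Sigma_p$ and $\Sigma_q$. Those of the variational coefficient involve the law of $q$ itself, through Eq.~\eqref{eq:sys}. For both estimators and all criteria, $p$ enters only through its mean and covariance.

\paragraph{Covariance shift.}
If $q=\mathcal N(0,\Sigma_q)$, integration by parts gives $\E[Ay]=\omega\Sigma_q\bar\theta$. Thus $\bar\theta=Q\Delta$, and $A$ has the law of $\A_\kappa(c+\xi H)$ with $\xi^2=\Delta^\top Q\Sigma_qQ\Delta+\sigma^2$. Eq.~\eqref{eq:sys} reduces to three scalar equations in $(c,\omega,r)$, and
\[
\J(\hat v_{\rm var})=\Delta^\top Q\Delta-\xi^2/2+O(\epsilon).
\]

\paragraph{Recovering the location model.}
Suppose in addition that $\Sigma_p=\Sigma_q=I$. Put $s=\|\Delta\|^2$, $\alpha_a=m/n_a$ and $B^2=s+\alpha_p+\alpha_qr^2$. Then $\xi=B/(\tau+\omega)$ and $\kappa=\xi\alpha_q/B$. Moreover $\E[\A_\kappa(c+\xi H)H]=\omega\xi=B-\tau\xi$ and $\bar\theta^\top\Delta=\xi s/B$. These are the equations of \cite[Theorem~1]{B}.

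For the spectral estimator, $\varpi=\zeta+\omega_p+\omega_q$ solves $\varpi=\zeta+\sum_a\rho_a\varpi/(\varpi+\alpha_a\rho_a)$, and
\[
t_p=t_q=\frac{s+\alpha_p+\alpha_q}{\varpi\varpi'-\sum_a\alpha_a\omega_a\omega_a'}.
\]
These are the formulas of \cite[Theorem~2]{B}.

\paragraph{Mode of convergence.}
Along any sequence of models indexed by $m\to\infty$ with fixed $K$, our errors vanish almost surely, by the Borel--Cantelli lemma. For the variational estimator, \cite{B} gives convergence in probability. The random quantities of Theorem~\ref{thm:spec} are Lipschitz in $(\rho,\rho')$ with constant $O(1)$, and so are their means. A union bound over a grid of mesh $1/N$ shows that the supremum of the errors over $\rho,\rho'$ is $O(N^{-1/2+\eta})$ for each fixed $\eta>0$. This contains the uniform convergence in \cite[Theorem~2]{B}.

\paragraph{Optimality of the rate.}
Take the Gaussian location model with $m\ge N/K$ and $\Delta\ne0$. Let $\Pi$ be the projector onto $\Delta^\perp$ and $u\perp\Delta$ a unit vector. The law of $\hat\theta$ is invariant under orthogonal maps that fix $\Delta$, so
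\[
\operatorname{Var}(u^\top\hat\theta)=\frac{\E\|\Pi\hat\theta\|^2}{m-1}=\frac{\tr(\Pi V)+O(\epsilon)}{m-1}\ge\frac1{N(1+\tau)^2}-O(N^{-3/2}),
\]
where we used $r\ge1$ and $\omega\le1$. The same argument applies to $\hat\beta(\rho)$. No deterministic equivalent for the coefficients can therefore have error $o(N^{-1/2})$.

\section{Conclusion}

\paragraph{Summary.}
Both estimators have deterministic equivalents for Lipschitz features with arbitrary bounded covariances, accurate to order $N^{-1/2}$. The comparison of their risks under covariance shift or nonlinear features is thereby reduced to solving Eqs.~\eqref{eq:sys}, \eqref{eq:specfp} and~\eqref{eq:t}.

\paragraph{Extensions.}
Our constants depend on the ridge parameters, and we make no claim at zero ridge. Feature maps trained on the same samples are not covered. For the nuclear penalty, Appendix~\ref{app:nuc} treats the training value in the location model; its population criteria remain to be analyzed.

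\appendix

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

Write $n=n_q$, $\Sigma=\Sigma_q$, $\mu=\hat\mu_p$, and let $Y$ be the matrix with rows $y_i^\top$. Define
\[
a_i=e^{\hat c+\hat\theta^\top y_i},\qquad b=\frac1n\sum_ia_iy_i,\qquad
G=\Big(\tau I+\frac1n\sum_ia_iy_iy_i^\top\Big)^{-1}.
\]
The optimality conditions are
\begin{equation}\label{eq:kkt}
\frac1n\sum_ia_i=1,\qquad \tau\hat\theta=\mu-b.
\end{equation}
To leave out $y_1$, let $c_-(\theta)=-\log(\frac1n\sum_{i\ge2}e^{\theta^\top y_i})$, and let $\theta^-$ maximize $F_-(\theta)=\theta^\top\mu+c_-(\theta)-\frac\tau2\|\theta\|^2$. Put $c^-=c_-(\theta^-)$. Define $a_i^-,b^-,G^-$ from $(\theta^-,c^-)$ as above, with sums over $i\ge2$. These quantities are independent of $y_1$ and satisfy the analogue of Eq.~\eqref{eq:kkt}.

We record some properties of $\A=\A_\kappa$. With $\pi=1/(1+\kappa\A)\in(0,1]$, we have $\A'=\A\pi$, $\pi'=-\pi^2(1-\pi)$ and $\partial_\kappa\A=-\A^2\pi$. Hence $|\A^{(j)}(h)|\le C_j\A(h)\le C_je^h$, uniformly in $\kappa\ge0$.

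\medskip\noindent\emph{Step 1: a priori bounds.}
Strong concavity gives $\|\hat\theta\|\le\|\hat\Delta\|/\tau$. Comparison with $\theta=0$ and Jensen's inequality give $-\hat\theta^\top\mu\le\hat c\le-\hat\theta^\top\hat\mu_q$. By Lemma~\ref{lem}(a), $e^{\|\hat\theta\|^2}$ and $e^{|\hat c|}$ are $O(1)$, and so is $b$. The leave-one-out problem is the original one with $n-1$ points, up to the constant $\log\frac n{n-1}$. The same bounds thus hold for $\theta^-,c^-,b^-$.

With $\varphi(\theta)=c_-(\theta)+\theta^\top y_1$, the full objective is $F_--\log(1+e^\varphi/n)$. Since $\hat\theta$ maximizes it and $\theta^-$ maximizes $F_-$, we have $\varphi(\hat\theta)\le\varphi(\theta^-)$. Therefore
\[
a_1\le e^{\varphi(\hat\theta)}\le e^{c^-+y_1^\top\theta^-}=O(1).
\]
By symmetry $a_i=O(1)$ for all $i$. The same argument with $n-1$ points gives $a_i^-=O(1)$.

\medskip\noindent\emph{Step 2: leave-one-out expansion.}
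Let $d=-\frac{a_1}nG^-y_1$. We show that
\begin{equation}\label{eq:loo}
\hat\theta=\theta^-+d+O(1/n),\qquad \hat c=c^-+O(1/n).
\end{equation}
Conditioning on all data but $y_1$ gives $d^\top b^-=O(1/n)$ and, for $i\ge2$, $s_i:=y_i^\top d=O(\sqrt m/n)=O(n^{-1/2})$. By Markov's inequality and a union bound, the complement of the event $\{\max_{i\ge2}|s_i|\le1,\ a_1\le n/2\}$ has indicator $O(1/n)$. All terms in Eq.~\eqref{eq:loo} are $O(1)$, so we may work on this event.

Since $|e^s-1-s|\le s^2$ for $|s|\le1$,
\begin{align*}
\frac1n\sum_{i\ge2}a_i^-e^{s_i}&=1+d^\top b^-+O(1/n)=1+O(1/n),\\
\frac1n\sum_{i\ge2}a_i^-e^{s_i}y_i&=b^-+\big((G^-)^{-1}-\tau I\big)d+O(1/n)=b^--\frac{a_1}ny_1-\tau d+O(1/n).
\end{align*}
In the second line, the remainder has norm at most $n^{-1}\|Y\|(\sum_i(a_i^-)^2s_i^4)^{1/2}=O(1/n)$. The first sum lies in $[1/e,e]$ and equals $e^{c^--c_-(\theta^-+d)}$. The ratio of the second sum to the first is $-\nabla c_-(\theta^-+d)$. Hence
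\[
c_-(\theta^-+d)=c^-+O(1/n),\qquad \nabla F_-(\theta^-+d)=\frac{a_1}ny_1+O(1/n).
\]
On the other hand, $-\nabla c_-(\hat\theta)=(b-a_1y_1/n)/(1-a_1/n)$. By Eq.~\eqref{eq:kkt}, $\nabla F_-(\hat\theta)=\frac{a_1}ny_1+O(1/n)$ as well. Strong concavity of $F_-$ gives the first part of Eq.~\eqref{eq:loo}.

The concave function $c_-$ has gradient $O(1)$ at both $\hat\theta$ and $\theta^-+d$, so its values there differ by $O(1/n)$. The second part follows from $\hat c=c_-(\hat\theta)+\log(1-a_1/n)$.

In particular, $\hat\theta-\theta^-=O(\sqrt m/n)$, and
\begin{equation}\label{eq:proj}
v^\top(\hat\theta-\theta^-)=O(1/n)\quad\text{for every $v=O(1)$ that is a function of the data other than $y_1$.}
\end{equation}
For $i\ge2$, it follows that $l_i:=\log(a_i/a_i^-)=y_i^\top(\hat\theta-\theta^-)+\hat c-c^-$ is $O(\sqrt m/n)$. Using $|e^l-1-l|\le l^2(1+e^l)$,
\begin{equation}\label{eq:da}
a_i-a_i^-=a_i^-l_i+O(m/n^2)=O(\sqrt m/n).
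\end{equation}

\medskip\noindent\emph{Step 3: the resolvent.}
Let $\Xi=\frac1n\sum_{i\ge2}(a_i-a_i^-)y_iy_i^\top$ and $\tilde G=((G^-)^{-1}+\Xi)^{-1}$. Then $G^{-1}=\tilde G^{-1}+\frac{a_1}ny_1y_1^\top$, and $G,\tilde G,G^-$ have norm at most $1/\tau$. We show that
\begin{equation}\label{eq:res}
\tr(M(G-G^-))=O(m/n),\qquad y_1^\top M\tilde Gy_1=\tr(MG^-\Sigma)+O(\sqrt m).
\end{equation}
First, $|\tr(M(G-\tilde G))|\le a_1\|y_1\|^2/(n\tau^2)=O(m/n)$. Next, Eq.~\eqref{eq:da} gives
\[
\|\Xi\|_F^2\le n^{-2}\|Y\|^4\sum_{i\ge2}(a_i-a_i^-)^2=O(m/n).
\]
From $\tilde G-G^-=-G^-\Xi G^-+G^-\Xi\tilde G\Xi G^-$ we obtain
\[
\tr(M(\tilde G-G^-))=-\frac1n\sum_{i\ge2}(a_i-a_i^-)w_i+O(m/n),\qquad w_i=y_i^\top G^-MG^-y_i=O(m).
\]
By Eqs.~\eqref{eq:loo} and~\eqref{eq:da}, the average equals $v^\top(\hat\theta-\theta^-)+O(m/n)$, with $v=\frac1n\sum_{i\ge2}a_i^-w_iy_i$. This vector does not depend on $y_1$, and $\|v\|\le n^{-1}\|Y\|(\sum_i(a_i^-w_i)^2)^{1/2}=O(m)$. Eq.~\eqref{eq:proj} applied to $v/m$ proves the first claim.

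For the second claim, note that
\[
\|\Xi G^-y_1\|\le\frac{\|Y\|}n\Big(\sum_{i\ge2}(a_i-a_i^-)^2(y_i^\top G^-y_1)^2\Big)^{1/2}=O(m/n).
\]
Thus $y_1^\top M(\tilde G-G^-)y_1=-y_1^\top M\tilde G\Xi G^-y_1=O(\sqrt m)$, and Lemma~\ref{lem}(b) applies to $y_1^\top MG^-y_1$.

\medskip\noindent\emph{Step 4: concentration.}
Let $F$ be one of $u^\top\hat\theta$, $\hat\theta^\top M\hat\theta$, $\hat c$ and $\tr(MG)/m$. By Steps~2 and~3, $F$ is within $O(1/n)$ of its leave-one-out version. Lemma~\ref{lem}(d) gives $F=\E[F\mid\mu]+O(\epsilon)$.

For fixed $Y$, the Jacobian of $\hat\theta$ with respect to $\mu$ is $P=(G^{-1}-bb^\top)^{-1}$. We have $0\prec P\preceq\tau^{-1}I$, since $P^{-1}-\tau I$ is a weighted covariance matrix. Moreover,
\[
\nabla_\mu\hat c=-Pb,\qquad
\nabla_\mu\tr(MG)=-P\,\frac1n\sum_ia_i(y_i^\top GMGy_i)(y_i-b)=O(m).
\]
So $\nabla_\mu F=O(1)$ in all four cases. As $\mu$ is a $K/\sqrt{n_p}$-Lipschitz function of a standard Gaussian vector, Lemma~\ref{lem}(b) gives $F=\E[F\mid Y]+O(\epsilon)$. Conditioning this on $\mu$ gives $\E[F\mid\mu]=\E F+O(\epsilon)$. Hence $F=\E F+O(\epsilon)$.

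\medskip\noindent\emph{Step 5: the approximate system.}
Define $\theta_0=\E\theta^-$, $c_0=\E c^-$, $\delta=\theta^--\theta_0$, $\sigma_0^2=\E[\delta^\top\Sigma\delta]$, $\kappa_0=\E\tr(\Sigma G)/n$, and
\[
A_0=\A_{\kappa_0}(c_0+\theta_0^\top y+\sigma_0H),\qquad
\omega_0=\E\Big[\frac{A_0}{1+\kappa_0A_0}\Big],\qquad r_0^2=\E[A_0^2].
\]
These parameters are bounded, and $\delta$ satisfies Eq.~\eqref{eq:hyp} by Steps~2 and~4. Multiply Eq.~\eqref{eq:loo} by $y_1$ and use $y_1^\top G^-y_1/n=\kappa_0+O(\epsilon)$. This gives
\[
\log a_1+\kappa_0a_1=c_0+y_1^\top\theta^-+O(\epsilon).
\]
Since $\log\A_{\kappa_0}$ is $1$-Lipschitz, and both $a_1$ and $\A_{\kappa_0}(c_0+y_1^\top\theta^-)$ are $O(1)$, we get $a_1=\A_{\kappa_0}(c_0+y_1^\top\theta^-)+O(\epsilon)$.

Apply Proposition~\ref{prop:clt} to $\theta^-$ alone, to the pair $(\theta^-,u)$, and to the pair $(\theta^-,M^\top\delta)$. Up to errors $O(\epsilon)$,
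\begin{equation}\label{eq:mom}
\begin{gathered}
\E a_1\approx\E A_0,\qquad \E a_1^2\approx r_0^2,\qquad \E\Big[\frac{a_1}{1+\kappa_0a_1}\Big]\approx\omega_0,\\
\E[a_1u^\top y_1]\approx\E[A_0u^\top y],\qquad
\E[a_1\delta^\top My_1]\approx\omega_0\,\E[\delta^\top M\Sigma\delta].
\end{gathered}
\end{equation}
The last relation also uses Gaussian integration by parts and $\A'=\A/(1+\kappa\A)$. By Eq.~\eqref{eq:proj}, $\E\hat\theta=\theta_0+O(1/n)$. Taking expectations in Eq.~\eqref{eq:kkt} therefore yields
\begin{equation}\label{eq:first}
\E A_0=1+O(\epsilon),\qquad \tau\theta_0+\E[A_0y]=\Delta+O(\epsilon).
\end{equation}

We next identify $\kappa_0$. Let $Q_0,V_0$ be the matrices of Eq.~\eqref{eq:defs} at $(\omega_0,r_0)$. The definition of $G$, the Sherman--Morrison formula, Step~4 and Eqs.~\eqref{eq:res} and~\eqref{eq:mom} give
\[
\tr M=\tau\E\tr(MG)+\E\Big[\frac{a_1\,y_1^\top M\tilde Gy_1}{1+a_1y_1^\top\tilde Gy_1/n}\Big]=\E\tr(MGQ_0^{-1})+O(\sqrt m).
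\]
Replacing $M$ by $Q_0M$,
\begin{equation}\label{eq:trG}
\tr(MG)=\tr(MQ_0)+O(\sqrt m),\qquad \kappa_0=\tr(\Sigma Q_0)/n+O(\epsilon).
\end{equation}

Finally we identify $\sigma_0$. Let $\hat\delta=\hat\theta-\theta_0$, and multiply Eq.~\eqref{eq:kkt} by $\hat\delta^\top M$:
\[
\tau\E[\delta^\top M\delta]=\E[\hat\delta^\top M(\mu-\Delta)]-\E[a_1\hat\delta^\top My_1]+O(\epsilon).
\]
Apply Lemma~\ref{lem}(c) to each $x_i$. The first term on the right equals $\E\tr(PM\bar T)/n_p$, where $\bar T$ is the average of the $n_p$ independent Stein kernels. We have $\E\|\bar T-\Sigma_p\|_F^2\le K^4m/n_p$ and $\|PM\|_F\le\sqrt m/\tau$. Also, $P-G$ has rank at most one and bounded norm. By Eq.~\eqref{eq:trG}, the first term is $\tr(Q_0M\Sigma_p)/n_p+O(\epsilon)$. By Eqs.~\eqref{eq:loo}, \eqref{eq:mom} and~\eqref{eq:trG}, the second satisfies
\begin{align*}
\E[a_1\hat\delta^\top My_1]&=\E[a_1\delta^\top My_1]-\frac1n\E[a_1^2\,y_1^\top G^-My_1]+O(\epsilon)\\
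&=\omega_0\E[\delta^\top M\Sigma\delta]-\frac{r_0^2}n\tr(Q_0M\Sigma)+O(\epsilon).
\end{align*}
Collecting terms and replacing $M$ by $MQ_0$ gives
\begin{equation}\label{eq:cov}
\E[\delta^\top M\delta]=\tr(MV_0)+O(\epsilon),\qquad \sigma_0^2=\tr(\Sigma V_0)+O(\epsilon).
\end{equation}

The expectations in Eq.~\eqref{eq:sys} are Lipschitz in $(\kappa,\sigma^2)$ on bounded sets, with dimension-free constants. This follows from the bounds on the derivatives of $\A$ and from $\partial_{\sigma^2}\E f(h+\sigma H)=\frac12\E f''(h+\sigma H)$; the vector equation is tested against $u$. By Eqs.~\eqref{eq:first}, \eqref{eq:trG} and~\eqref{eq:cov}, the point $(\theta_0,c_0,\omega_0,r_0)$ thus solves Eq.~\eqref{eq:sys} with residuals $O(\epsilon)$.

\medskip\noindent\emph{Step 6: existence of a bounded solution.}
Fix $R>0$. For $(\omega,r)\in[0,1]\times[0,R]$, define $\kappa,\sigma$ by Eq.~\eqref{eq:defs}. Let $\mathcal M=\A_\kappa+\kappa\A_\kappa^2/2$, so that $\mathcal M'=\A_\kappa$. The function
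\[
(\theta,c)\mapsto\theta^\top\Delta+c-\frac\tau2\|\theta\|^2-\E\mathcal M(c+\theta^\top y+\sigma H)
\]
has negative definite Hessian, and tends to $-\infty$ at infinity by Jensen's inequality. Its maximizer $(\bar\theta,c)$ depends continuously on $(\omega,r)$ and solves the first two equations of~\eqref{eq:sys}. By Brouwer's theorem, the map
\[
(\omega,r)\mapsto\big(\E[A/(1+\kappa A)],\ \min\{R,(\E A^2)^{1/2}\}\big)
\]
has a fixed point. At this point, consider the identity
\begin{equation}\label{eq:A}
\log A+\kappa A=c+\bar\theta^\top y+\sigma H.
\end{equation}
Its expectation gives $c=\E\log A+\kappa\le\kappa\le K^3/\tau$. Now multiply it by $A$ and take expectations. We have $\E[A\log A]\ge0$, $\E A^2\ge r^2$, $\E[AH]=\omega\sigma$, and $\omega\sigma^2+\tau\tr V=\tr(Q\Sigma_p)/n_p+\kappa r^2$. Hence
\[
\tau\|\bar\theta\|^2+\tau\tr V\le c+\bar\theta^\top\Delta+K^3/\tau .
\]
So $\|\bar\theta\|$, $|c|$ and $\sigma$ are bounded in terms of $K,\tau$ only. The same holds for $\E A^2$, because $A\le e^{c+\bar\theta^\top y+\sigma H}$. For $R$ large the truncation is inactive, and we have a bounded solution of Eq.~\eqref{eq:sys}.

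\medskip\noindent\emph{Step 7: stability and uniqueness.}
Let $(\theta',c',\omega',r')$ be a bounded point that solves Eq.~\eqref{eq:sys} with residuals at most $\eta\le1/2$. Primes denote its associated quantities. We prove that
\[
\mathsf d:=\|\bar\theta-\theta'\|+|c-c'|+|\omega-\omega'|+|r-r'|\le C\eta,
\]
where $C$ depends only on $K$, $\tau$ and the bound on the point.

Introduce the $m\times2m$ matrices $U_p=[\Sigma_p^{1/2}/\sqrt{n_p},\,0]$, $U_q=[0,\,\Sigma^{1/2}/\sqrt n]$ and $X=Q(U_p+rU_q)$. They have bounded Frobenius norms, and
\[
\tau X+\omega\Sigma X=U_p+rU_q,\qquad \sigma=\|\Sigma^{1/2}X\|_F,\qquad \kappa r=\langle X,U_q\rangle_F .
\]
In particular $|\kappa-\kappa'|+|\sigma-\sigma'|\le C\mathsf d$. Also $r\ge1$, and $(\E A'^2)^{1/2}\ge1/2$ is within $2\eta$ of $r'$.

Let $\mathcal S=\E[(A-A')\log(A/A')]\ge0$. Subtract the two instances of Eq.~\eqref{eq:A}, multiply by $A-A'$, and use the first three equations of~\eqref{eq:sys}:
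\[
\mathcal S+\E[(A-A')(\kappa A-\kappa'A')]\le-\tau\|\bar\theta-\theta'\|^2+(\sigma-\sigma')(\omega\sigma-\omega'\sigma')+C\eta\mathsf d.
\]
In a Hilbert space, $\langle x-x',\lambda x-\lambda'x'\rangle\ge(\|x\|-\|x'\|)(\lambda\|x\|-\lambda'\|x'\|)$ for all $\lambda,\lambda'\ge0$. We use this first for $A,A'$ and then for $\Sigma^{1/2}X,\Sigma^{1/2}X'$:
\begin{align*}
\E[(A-A')(\kappa A-\kappa'A')]+C\eta(\mathsf d+\eta)
&\ge(r-r')(\kappa r-\kappa'r')=\langle X-X',(r-r')U_q\rangle_F\\
&=\tau\|X-X'\|_F^2+\langle X-X',\omega\Sigma X-\omega'\Sigma X'\rangle_F\\
&\ge\tau\|X-X'\|_F^2+(\sigma-\sigma')(\omega\sigma-\omega'\sigma').
\end{align*}
The terms in $\sigma$ cancel, and we are left with
\begin{equation}\label{eq:mono}
\mathcal T^2:=\mathcal S+\tau\|\bar\theta-\theta'\|^2+\tau\|X-X'\|_F^2\le C\eta(\mathsf d+\eta).
\end{equation}
In particular $\mathcal T$ is bounded.

Conversely, we claim that $\mathsf d\le C(\mathcal T+\eta)$. Since $(A-A')^2\le(A+A')(A-A')\log(A/A')$ and $A,A'$ have bounded third moments, Cauchy--Schwarz gives
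\[
\E|A-A'|+\E|A^2-A'^2|\le C\mathcal T .
\]
This bounds $|r-r'|$ by $C(\mathcal T+\eta)$. The identity $\kappa r=\langle X,U_q\rangle_F$ and $r\ge1$ then bound $|\kappa-\kappa'|$, and the third equation of~\eqref{eq:sys} bounds $|\omega-\omega'|$. Also $|\sigma-\sigma'|\le K\|X-X'\|_F$. Finally, multiplying the difference of the two identities~\eqref{eq:A} by $A$ gives
\[
c-c'=\E[A\log(A/A')]+\E[A(\kappa A-\kappa'A')]-(\bar\theta-\theta')^\top\E[Ay]-(\sigma-\sigma')\omega\sigma .
\]
The first term lies in $[-\eta,\mathcal S+\eta]$, because $A-A'\le A\log(A/A')\le(A-A')(1+\log(A/A'))$. The others have already been bounded, which proves the claim.

Combined with Eq.~\eqref{eq:mono}, the claim gives $\mathsf d\le C\eta$. The case $\eta=0$ proves uniqueness.

\medskip\noindent\emph{Step 8: conclusion.}
By Steps~5 and~7, $(\theta_0,c_0,\omega_0,r_0)$ is within $O(\epsilon)$ of the solution. Hence $\tr(MV_0)=\tr(MV)+O(\epsilon)$. Step~4 and Eqs.~\eqref{eq:loo} and~\eqref{eq:cov} now give the statements on $\hat\theta$ and $\hat c$. Proposition~\ref{prop:clt} with $f=\exp$ gives $\E_q[e^{\hat\theta^\top y}]=e^\Lambda+O(\epsilon)$. Both $\E_q[e^{\hat\theta^\top y}]$ and $e^\Lambda$ are at least one by Jensen's inequality, so their logarithms differ by $O(\epsilon)$. Together with $e^{\hat c}=e^c+O(\epsilon)$, this yields the formulas for $\J$ and $\K$. \qed

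\section{Nuclear penalty}\label{app:nuc}

We return to $q=\mathcal N(0,I)$ and $p=\mathcal N(\Delta,I)$, with $\|\Delta\|^2=s$, $m\to\infty$ and $m/n_a\to\alpha_a\in[0,\infty)$. Let $\nu$ be any finite measure on $[0,1]$. On $L_2(\nu)$, let $D_p,D_q,E$ be multiplication by $\rho$, $1-\rho$ and $\rho(1-\rho)$. Fix $\lambda>0$ and $\zeta\ge0$. For an injective positive operator $\Omega$ of trace one, put $P=(\zeta I+\lambda\Omega^{-1})^{-1/2}$, $B_a=PD_aP$, and
\[
\hat G_\Omega=(P\otimes\hat\Delta)^*\Big(I+\sum_aB_a\otimes\hat C_a\Big)^{-1}(P\otimes\hat\Delta),\qquad
\mathcal V(G)=\tfrac12\big\langle\mathbf 1,(I+GE)^{-1}G\mathbf 1\big\rangle .
\]
By the finite-sample identities of \cite[Appendix~H]{B}, the optimal training value of the spectral problem with squared nuclear penalty is $\sup_\Omega\mathcal V(\hat G_\Omega)$. The matrix Dyson equation of~\cite{B}, written for $Q_\Omega=PSP$, is
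\begin{equation}\label{eq:mde}
S^{-1}=I+\Psi(S),\qquad \Psi(S)=\sum_a(I+\alpha_aB_aS)^{-1}B_a .
\end{equation}
Theorem~3 of~\cite{B} gives the limits of $\mathcal V(\hat G_\Omega)$ and of its supremum for finitely supported $\nu$. The general case, needed for the KL divergence, is conjectured there.

\begin{theorem}[Nuclear penalty, arbitrary measure]
Eq.~\eqref{eq:mde} has a unique positive solution. With $R=s+\alpha_p+\alpha_q$, almost surely,
\[
\sup_\Omega\|\hat G_\Omega-RQ_\Omega\|\to0,\qquad
\sup_\Omega|\mathcal V(\hat G_\Omega)-\mathcal V(RQ_\Omega)|\to0 .
\]
In particular, the optimal training value converges almost surely to $\sup_\Omega\mathcal V(RQ_\Omega)$.
\end{theorem}

\begin{proof}
\emph{Step 1: uniform convergence.}
We use the Marchenko--Pastur theorem and the almost sure asymptotic freeness of independent orthogonally invariant matrices~\cite{CS}. They give $\frac1m\tr w(\hat C_p,\hat C_q)\to\phi(w(c_p,c_q))$ almost surely for every word $w$. Here $c_p,c_q$ are free positive elements of a $C^*$-probability space with state $\phi$, and the $k$-th free cumulant of $c_a$ is $\alpha_a^{k-1}$. Almost surely, the norms $\|\hat C_a\|$ are eventually bounded by a constant. The pair $(\hat C_p,\hat C_q)$ is orthogonally invariant and independent of $\hat\Delta$, and $\|\hat\Delta\|^2\to R$. Concentration on the sphere therefore gives $\hat\Delta^\top w(\hat C_p,\hat C_q)\hat\Delta\to R\,\phi(w(c_p,c_q))$ almost surely.

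Since $\|P\|^2\le1/\lambda$, the spectra of $\sum_aB_a\otimes\hat C_a$ and $\sum_aB_a\otimes c_a$ eventually lie in an interval $[0,C]$ that does not depend on $\Omega$. Approximate $1/(1+x)$ uniformly on this interval by a polynomial. Its expansion involves finitely many words, with operator coefficients bounded uniformly in $\Omega$. Hence $\sup_\Omega\|\hat G_\Omega-RPS_1P\|\to0$, where
\[
S_t=(\mathrm{id}\otimes\phi)\Big[\Big(I+t\sum_aB_a\otimes c_a\Big)^{-1}\Big].
\]

\emph{Step 2: the Dyson equation.}
This is a standard computation for free variables with operator coefficients~\cite{Leh,NS}. For small $t$, expand $S_t$ in moments, and the moments in non-crossing partitions. Grouping by the block that contains the first position gives
\[
S_t=I+\sum_a\sum_{k\ge1}\alpha_a^{k-1}(-tB_aS_t)^k=I-\sum_a(I+t\alpha_aB_aS_t)^{-1}tB_aS_t .
\]
Both sides are real analytic on $[0,1]$, because a product of two positive operators has nonnegative spectrum. At $t=1$ we obtain Eq.~\eqref{eq:mde}.

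\emph{Step 3: uniqueness and values.}
We have $\Psi(S)=\sum_aB_a^{1/2}(I+\alpha_aB_a^{1/2}SB_a^{1/2})^{-1}B_a^{1/2}$. Thus $\Psi$ is bounded and decreasing, and $\Psi(tS)\preceq t^{-1}\Psi(S)$ for $0<t<1$. Let $S,S'$ be two positive solutions. Both are bounded above and below, so there is a largest $t>0$ with $tS'\preceq S$. If $t<1$, then
\[
S^{-1}\preceq I+t^{-1}\Psi(S')=t^{-1}S'^{-1}-(t^{-1}-1)I,
\]
which contradicts the maximality of $t$. Hence $S'\preceq S$, and $S=S'$ by symmetry.

Finally, $(I+GE)^{-1}G=G-GE^{1/2}(I+E^{1/2}GE^{1/2})^{-1}E^{1/2}G$. So $\mathcal V$ is Lipschitz on bounded sets of positive operators, and the values converge uniformly.
\end{proof}

\end{document}
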